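\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=1pt}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\JJ}{\mathbb{J}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\xl}{\underline{x}}
\newcommand{\xu}{\overline{x}}
\newcommand{\gR}{\gamma^{\mathrm R}}
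\newcommand{\gB}{\gamma^{\mathrm B}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Reflecting Barriers in Robust Ergodic Control of Jump-Diffusions:\\
Convex Costs, One-Sided Jumps, and Counterexamples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the long-run average cost of regulating a one-dimensional jump-diffusion with Lipschitz drift $b$, constant positive volatility, and L\'evy jumps of finite mean. The running cost $c$ is continuous and bounded below, and upward and downward interventions cost $c_U$ and $c_D$ per unit. An adversary distorts the drift and the jump measure within a compact family. For constant drift, negative compound-Poisson jumps and a smooth convex cost, Azze, D'Auria and Ferrari proved that reflection in a band is optimal, provided that a free-boundary system has a solution which is strictly convex at two switching points.

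We remove this proviso and extend the result in two directions, assuming that $c-c_Ub\to\infty$ at $-\infty$ and $c+c_Db\to\infty$ at $+\infty$. If both functions are convex, the free-boundary problem has a unique classical solution and there is a unique optimal band, for jumps of both signs and of any activity. If the jumps are negative, unimodality of $c-c_Ub$ already gives an optimal band, and the value can be found by scalar bisection.

For constant drift we prove two converses. Bands are optimal for every coercive unimodal cost if and only if the jumps are one-sided. For a given superlinear cost, bands are optimal in every model of our class if and only if that cost is convex.
\end{abstract}

\noindent{\small\textbf{Keywords:} singular control, long-run average cost, ambiguity, L\'evy jumps, reflecting barriers, free boundaries}

\noindent{\small\textbf{AMS 2020 Subject Classification:} 93E20, 49L20, 60G51, 45K05}

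\section{Introduction}

Inventories, cash accounts and production capacities are often kept within an operating range by corrections whose cost is proportional to their size. The simplest rule of this kind is a band policy, which does nothing between two barriers and applies the least effort that keeps the state between them. We ask when such a rule minimizes the long-run average cost if the system is exposed to jumps and the decision maker does not trust the estimated model.

For Brownian systems, the optimality of bands goes back to \citet{HT83} and \citet{Tak85}. Ergodic problems for general diffusions are solved by \citet{JZ06}, \citet{Alv18} and \citet{KXYZ21}. In that literature the natural hypotheses concern the shape of the functions $c-c_Ub$ and $c+c_Db$, where $c$ is the running cost, $b$ is the drift, and $c_U,c_D$ are the unit intervention costs.

Jumps make the optimality equation nonlocal. \citet{BY15} treat discounted two-sided control of spectrally negative L\'evy processes, under sufficient conditions that cover convex costs. For general L\'evy processes and convex costs, \citet{NY23} solve the discounted one-sided problem. \citet{MO24} obtain optimal bands in the discounted and ergodic two-sided problems through a Dynkin game. These three papers allow the Brownian part to vanish, which we do not. They have constant drift and no ambiguity.

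Ergodic singular control of diffusions under ambiguity is studied by \citet{CHS21} and \citet{FT25}. The work closest to ours is \citet{ADF26}, which introduces the two-sided ergodic problem for a compound-Poisson jump-diffusion with ambiguous drift and intensity. Its Theorem~1 shows that a classical solution of a free-boundary problem yields a saddle point. Its Theorem~2 produces such a solution from a candidate with four thresholds, when the jumps are negative, the drift is constant, and the cost is $C^2$, convex, and strictly convex on the band. The existence of the candidate is not proved there, and its strict convexity at the two ambiguity thresholds is an additional assumption.

The contribution of this paper is to prove optimality of bands from conditions on the data alone, and to determine how far those conditions can be weakened. We allow a Lipschitz drift, any L\'evy measure with finite-mean large jumps, and a compact family of possibly penalized distortions. The volatility is a positive constant, and $c$ is continuous and bounded below. Under the growth condition in Assumption~\ref{as:growth}, we obtain two positive results.

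First, suppose that $c-c_Ub$ and $c+c_Db$ are convex. Then the free-boundary problem has exactly one solution, this solution is strictly convex on the band, and no other band is optimal (Theorem~\ref{th:convex}). Thus the conclusion of \citet[Theorem~2]{ADF26} holds without assuming a candidate, convexity at the thresholds, negative jumps, constant drift, or a smooth or strictly convex cost. The proof uses a fixed-point equation for the second derivative of the potential, in which the ergodic value acts as a normalizing constant.

Second, if the jumps are negative, an optimal band exists as soon as $c-c_Ub$ is unimodal (Theorem~\ref{th:onesided}). With constant drift this covers costs such as $\sqrt{|x|}$ and $\log(1+x^2)$. The four-dimensional root search of \citet{ADF26} can then be replaced by bisection in one variable.

We also show that, for constant drift, the two results cannot be merged. Whenever jumps of both signs occur, some coercive unimodal cost makes all bands strictly suboptimal (Theorem~\ref{th:jumps}). Moreover, every superlinear nonconvex cost makes all bands strictly suboptimal in some model (Theorem~\ref{th:cost}).

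Section~\ref{sec:model} describes the dynamics, and Section~\ref{sec:problem} states the control problem and the verification tools. Sections~\ref{sec:convex} and~\ref{sec:onesided} contain the two optimality theorems, and Section~\ref{sec:limits} their converses. Auxiliary proofs are collected in Appendix~\ref{app}.

\section{The regulated system and the ambiguity set}\label{sec:model}

Under a reference measure $\P^0$, let $B$ be a Brownian motion. Let $\widetilde\Pi$ be an independent compensated Poisson random measure whose L\'evy measure $\nu$ on $\R\setminus\{0\}$ satisfies
\[
\int(|y|\wedge y^2)\,\nu(\dd y)<\infty .
\]
We use the augmented natural filtration. A control is a pair $(U,D)$ of adapted nondecreasing c\`adl\`ag processes with $U_{0-}=D_{0-}=0$. The state solves
\begin{equation}\label{eq:state}
\dd X_t=b(X_t)\,\dd t+\sigma\,\dd B_t+\int y\,\widetilde\Pi(\dd t,\dd y)+\dd U_t-\dd D_t,\qquad X_{0-}=x,
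\end{equation}
where $b$ is Lipschitz and $\sigma>0$.

Alternative models are indexed by a compact metric space $\Theta$. We are given a drift distortion $\kappa$ and a penalty $\rho$, both continuous real functions on $\Theta$. We are also given a Borel function $\ell(\theta,y)$, continuous in $\theta$, such that
\[
\ell_0^{-1}\le \ell(\theta,y)\le \ell_0,\qquad |\ell(\theta,y)-1|\le\bar\ell(y),
\]
for some constant $\ell_0\ge1$ and some $\bar\ell\in L^2(\nu)$. Put
\[
\nu_\theta(\dd y)=\ell(\theta,y)\,\nu(\dd y),\qquad
m(\theta)=\sigma\kappa(\theta)+\int y\,(\ell(\theta,y)-1)\,\nu(\dd y).
\]
The function $m$ is finite and continuous, by the Cauchy--Schwarz inequality and dominated convergence.

Let $\Lambda$ be the set of predictable $\Theta$-valued processes. For $\theta\in\Lambda$, the martingale
\[
\int_0^t\kappa(\theta_s)\,\dd B_s+\int_0^t\!\!\int(\ell(\theta_s,y)-1)\,\widetilde\Pi(\dd s,\dd y)
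\]
has jumps larger than $-1$, and its predictable quadratic variation has bounded density. Its stochastic exponential is therefore a positive martingale and defines a measure $\P^\theta$ on every finite horizon. By Girsanov's theorem \citep[Section~III.3]{JS03}, the jumps have compensator $\nu_{\theta_t}(\dd y)\dd t$ under $\P^\theta$, and the drift in \eqref{eq:state} becomes $b(X_t)+m(\theta_t)$. A \emph{feedback} is a Borel map $\vartheta:\R\to\Theta$. It acts through $\theta_t=\vartheta(X_{t-})$.

Let $\cC$ be the class of $f\in C^1(\R)$ whose derivative is bounded and locally Lipschitz. For $f\in\cC$ and $\theta\in\Theta$ write
\[
\Delta_yf(x)=f(x+y)-f(x)-yf'(x),\qquad
\LL^\theta f=\frac{\sigma^2}2f''+(b+m(\theta))f'+\int\Delta_yf\,\nu_\theta(\dd y).
\]
Here $f''$ exists almost everywhere, and the integral is jointly continuous in $(\theta,x)$.

\begin{remark}\label{rem:ADF}
The model of \citet{ADF26}, with jump law $F$ and intensity $r$, is the case
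\[
\nu=rF,\qquad \theta=(\kappa,\lambda)\in[-\delta,\delta]\times[r(1-\varepsilon),r(1+\varepsilon)],\qquad \ell=\lambda/r,\qquad\rho=0 .
\]
Taking $\rho$ proportional to $\kappa^2/2+\lambda\ln(\lambda/r)-\lambda+r$ adds an entropy penalty. Letting $\ell$ depend on $y$ makes the jump sizes ambiguous too.
\end{remark}

\section{The ergodic problem, its free-boundary form, and verification}\label{sec:problem}

\subsection{The robust ergodic problem}

Throughout, $c$ is continuous and bounded below, $c_U,c_D>0$, and $K=c_U+c_D$. The cost of a control under $\theta\in\Lambda$ is
\[
J_x(U,D,\theta)=\limsup_{t\to\infty}\frac1t\,\E_x^\theta\Big[\int_0^t\big(c(X_s)-\rho(\theta_s)\big)\dd s+c_UU_t+c_DD_t\Big].
\]
As in \citet{ADF26}, the admissible class $\cA$ consists of the controls with $\E_x^\vartheta|X_t|/t\to0$ for every feedback $\vartheta$.

For $x_1<x_2$, the \emph{band policy} $(U^{x_1},D^{x_2})$ is Skorokhod reflection in $[x_1,x_2]$. It exists by Picard iteration, because the Skorokhod map on an interval is Lipschitz in the uniform norm \citep{KLRS07}. It is admissible since the state is bounded. The robust value and the best cost among bands are
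\[
\gR(x)=\inf_{(U,D)\in\cA}\sup_{\theta\in\Lambda}J_x(U,D,\theta),\qquad
\gB(x)=\inf_{x_1<x_2}\sup_{\theta\in\Lambda}J_x(U^{x_1},D^{x_2},\theta).
\]
We say that a band $[x_1,x_2]$ and a feedback $\vartheta$ form a \emph{saddle point with value $\gamma$} if
\[
J_x(U^{x_1},D^{x_2},\theta)\le\gamma\le J_x(U,D,\vartheta)\qquad\text{for all }x\in\R,\ \theta\in\Lambda,\ (U,D)\in\cA .
\]
In that case $\gR\equiv\gamma$ and the band is optimal. The upper and lower values of the game with feedback distortions also equal $\gamma$.

Our hypotheses are expressed through
\[
\varphi_U=c-c_Ub,\qquad \varphi_D=c+c_Db .
\]

\begin{assumption}[Growth]\label{as:growth}
$\varphi_U(x)\to\infty$ as $x\to-\infty$, and $\varphi_D(x)\to\infty$ as $x\to+\infty$.
\end{assumption}

For constant drift this says that $c$ is \emph{coercive}, that is, $c(x)\to\infty$ as $|x|\to\infty$. The substitution $x\mapsto-x$ preserves our class of models and exchanges the roles of $U$ and $D$. Arguments ``by symmetry'' refer to this substitution.

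\subsection{Free-boundary problem and verification}

For $f\in\cC$ define
\begin{equation}\label{eq:N}
\cN f=c+bf'+\max_{\theta\in\Theta}\Big\{m(\theta)f'+\int\Delta_yf\,\nu_\theta(\dd y)-\rho(\theta)\Big\},\qquad
\cH f=\frac{\sigma^2}2f''+\cN f .
\end{equation}
The function $\cN f$ is continuous. By the measurable maximum theorem, some feedback $\vartheta_f$ attains the maximum at every $x$. We also set
\[
C_1=(c_U\vee c_D)\max|m|+\max|\rho| .
\]

The free-boundary problem of \citet{ADF26} asks for $V\in C^2(\R)$, $\gamma\in\R$ and $\xl<\xu$ such that
\begin{equation}\label{eq:FBP}
\left\{
\begin{aligned}
&\cH V=\gamma\ \text{ on }[\xl,\xu],\qquad \cH V\ge\gamma\ \text{ and }\ -c_U\le V'\le c_D\ \text{ on }\R,\\
&V'=-c_U\ \text{ on }(-\infty,\xl],\qquad V'=c_D\ \text{ on }[\xu,\infty).
\end{aligned}\right.
\end{equation}

We need their verification argument in a form that allows different test functions for the upper and lower bounds. Let $\widehat X_s$ be the state after any jump of the noise at time $s$ but before the intervention, with $\widehat X_0=x$. Let $U^c,D^c$ be the continuous parts of the controls. The change in $f$ caused by interventions is
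\[
P_t^f=\int_0^tf'(X_s)\,\dd(U^c_s-D^c_s)+\sum_{0\le s\le t}\big(f(X_s)-f(\widehat X_s)\big).
\]

\begin{proposition}[Verification]\label{pr:ver}
Let $f\in\cC$. For every control and every $\theta\in\Lambda$, the process
\begin{equation}\label{eq:ito}
f(X_t)-f(x)-\int_0^t\LL^{\theta_s}f(X_s)\,\dd s-P^f_t
\end{equation}
is a mean-zero $\P^\theta$-martingale. Moreover, for any feedback $\vartheta$ and any $x_1<x_2$, the following hold.
\begin{enumerate}
\item If $-c_U\le f'\le c_D$ and $\LL^{\vartheta}f+c-\rho(\vartheta)\ge\gamma$ a.e.\ on $\R$, then $J_x(U,D,\vartheta)\ge\gamma$ for all $(U,D)\in\cA$.
\item If $f'\ge-c_U$ on $(-\infty,x_1]$, $f'\le c_D$ on $[x_2,\infty)$, and $\LL^{\vartheta}f+c-\rho(\vartheta)\ge\gamma$ a.e.\ on $[x_1,x_2]$, then $J_x(U^{x_1},D^{x_2},\vartheta)\ge\gamma$.
\item If $f'=-c_U$ on $(-\infty,x_1]$, $f'=c_D$ on $[x_2,\infty)$, and $\cH f\le\gamma$ a.e.\ on $[x_1,x_2]$, then $J_x(U^{x_1},D^{x_2},\theta)\le\gamma$ for all $\theta\in\Lambda$.
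\end{enumerate}
In particular, for any solution of \eqref{eq:FBP}, $[\xl,\xu]$ and $\vartheta_V$ form a saddle point with value $\gamma$.
\end{proposition}

The next lemma is a nonlocal version of Hopf's exponential barrier.

\begin{lemma}[Exponential test functions]\label{lm:exp}
For $\alpha<\beta<\beta'$ there is a nonnegative $\chi\in C^2(\R)$, bounded together with its first two derivatives, such that
\[
\chi=0\text{ on }(-\infty,\alpha],\qquad \chi'<0\text{ on }[\beta,\infty),\qquad
\LL^\theta\chi\ge1\text{ on }[\beta,\beta']\text{ for all }\theta\in\Theta .
\]
\end{lemma}

Both results are proved in Appendix~\ref{app}.

\section{The optimal policy: The convex case}\label{sec:convex}

\subsection{Existence, uniqueness and strict convexity}

\begin{assumption}[Convexity]\label{as:convex}
The functions $\varphi_U$ and $\varphi_D$ are convex.
\end{assumption}

Equivalently, $c+pb$ is convex for every $p\in[-c_U,c_D]$. Convexity in the state for a frozen gradient is the usual structural condition for convexity of solutions of elliptic equations; see \citet{ALL97}. Assumptions~\ref{as:growth} and~\ref{as:convex} hold in each of the following cases:
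\begin{itemize}[itemsep=0pt]
\item $b$ is constant and $c$ is convex and coercive;
\item $b$ is affine and $c$ is convex and superlinear;
\item $c(x)=x^2$ and $b$ is a Lipschitz $C^2$ function with $|b''|\le2/(c_U\vee c_D)$.
\end{itemize}

\begin{theorem}[Solution of the free-boundary problem]\label{th:convex}
Let Assumptions~\ref{as:growth} and~\ref{as:convex} hold.
\begin{enumerate}
\item Problem \eqref{eq:FBP} has a solution $(V,\gamma,\xl,\xu)$, unique up to an additive constant in $V$.
\item $V''$ is Lipschitz, $V''>0$ on $(\xl,\xu)$, and $\cH V>\gamma$ outside $[\xl,\xu]$.
\item The band $[\xl,\xu]$ and the feedback $\vartheta_V$ form a saddle point with value $\gamma$. Every other band costs strictly more than $\gamma$ under $\vartheta_V$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first solve $\frac{\sigma^2}2V''=(\gamma-\cN V)^+$ without reference to barriers. We then show that $\{V''>0\}$ is an interval.

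\step{Step 1. A fixed point for the second derivative.}
Let $w\ge0$ be continuous and compactly supported, with $\int w=K$. Put
\[
V_w(x)=-c_Ux+\int(x-t)^+w(t)\,\dd t,\qquad N_w=\cN V_w .
\]
Then $V_w''=w$ and $-c_U\le V_w'\le c_D$. Also $0\le\Delta_yV_w\le K|y|$ and $\int_\R\Delta_yV_w(x)\,\dd x=Ky^2/2$. Since $\nu_\theta\le\ell_0\nu$, it follows that
\begin{equation}\label{eq:Nbounds}
N_w\ge c+bV_w'-C_1,\qquad \int_0^1N_w(x)\,\dd x\le C_0,
\end{equation}
with $C_0$ independent of $w$. Let $\bar\gamma=C_0+\sigma^2K/2$. By Assumption~\ref{as:growth}, there is $M\ge1$ such that $\varphi_U>\bar\gamma+C_1$ on $(-\infty,-M]$ and $\varphi_D>\bar\gamma+C_1$ on $[M,\infty)$.

Suppose that $w$ is supported in $[-M,M]$. Then $N_w>\bar\gamma$ outside $(-M,M)$, by \eqref{eq:Nbounds}. Let $\gamma(w)$ be the unique number with $\int_{-M}^M(\gamma(w)-N_w)^+=\sigma^2K/2$. This integral is at least $\gamma(w)-C_0$, so $\gamma(w)\le\bar\gamma$. Hence
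\[
\cT w=2\sigma^{-2}\big(\gamma(w)-N_w\big)^+
\]
is continuous, is supported in $[-M,M]$, and has integral $K$. By \eqref{eq:Nbounds} it is bounded by a constant $A$ independent of $w$. Thus $\cT$ maps the nonempty, closed, convex set
\[
\mathcal W=\Big\{w\in C(\R):\ 0\le w\le A,\ \operatorname{supp}w\subset[-M,M],\ \textstyle\int w=K\Big\}
\]
into itself. For $w,\tilde w\in\mathcal W$ and $h>0$ we have
\begin{align}
|\Delta_yV_w(x)-\Delta_yV_{\tilde w}(x)|&\le\|w-\tilde w\|_\infty\,(y^2\wedge2M|y|),\label{eq:cont}\\
|\Delta_yV_w(x+h)-\Delta_yV_w(x)|&\le A\,(y^2\wedge h|y|).\label{eq:equi}
\end{align}
For \eqref{eq:equi}, note that $0\le\Delta_yV_w\le Ay^2/2$ and $\partial_x\Delta_yV_w(x)=\int_0^y(w(x+t)-w(x))\,\dd t$.

Since $|\gamma(w)-\gamma(\tilde w)|\le\sup_{[-M,M]}|N_w-N_{\tilde w}|$, estimate \eqref{eq:cont} shows that $\cT$ is continuous in the uniform norm. Since $\int(y^2\wedge h|y|)\,\nu(\dd y)\to0$ as $h\downarrow0$, estimate \eqref{eq:equi} shows that $\cT\mathcal W$ is equicontinuous. Schauder's theorem gives a fixed point $w$. Writing $V=V_w$, $N=N_w$ and $\gamma=\gamma(w)$, we obtain
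\begin{equation}\label{eq:fixed}
\frac{\sigma^2}2w=(\gamma-N)^+,\qquad \cH V-\gamma=(N-\gamma)^+ .
\end{equation}

\step{Step 2. The fixed point is Lipschitz.}
Let $\mu(h)=\sup_x|w(x+h)-w(x)|$ for $0<h\le1$. As $\Delta_yV(x)=\int_0^y(y-t)w(x+t)\,\dd t$, the left side of \eqref{eq:equi} is also at most $\mu(h)y^2/2$. The cost $c$ is convex, hence Lipschitz on $[-M-1,M+1]$. For every $\eta>0$, \eqref{eq:fixed} therefore gives
\[
\frac{\sigma^2}2\mu(h)\le Ch+\frac{\ell_0}2\,\mu(h)\int_{|y|\le\eta}y^2\,\nu(\dd y)+\ell_0Ah\int_{|y|>\eta}|y|\,\nu(\dd y).
\]
For small $\eta$ the middle term is absorbed by the left side, so $\mu(h)=O(h)$.

\step{Step 3. Behavior near a zero of $w$.}
We claim that each zero $x_0$ of $w$ has an associated number $s$ with two properties.
\begin{itemize}[label=$\triangleright$,itemsep=1pt]
\item If $s\ge0$, then $w=0$ and $N(x)\ge N(x_0)+s(x-x_0)$ on a right neighborhood of $x_0$.
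\item If $s\le0$, then the same holds on a left neighborhood of $x_0$.
\end{itemize}
Translate so that $x_0=0$. Put $p=V'(0)$ and $v(x)=V(x)-V(0)-px$, and let $\theta_0=\vartheta_V(0)$. Take a subgradient $\xi$ of the convex function $c+pb$ at $0$, and define
\[
s=\xi+\int v'(y)\,\nu_{\theta_0}(\dd y).
\]
The integral converges because $|v'(y)|\le C(1\wedge y^2)$ by Step~2. Using $\theta_0$ in the maximum \eqref{eq:N} at $x$ gives
\begin{equation}\label{eq:local}
N(x)-N(0)\ge sx+(b(x)+m(\theta_0))v'(x)-\int e(x,y)\,\nu_{\theta_0}(\dd y),
\end{equation}
where $e(x,y)=v(y)+xv'(y)-\Delta_yv(x)$.

Let $0<x\le1$ and $W(x)=\sup_{0<t\le x}w(t)/t$, which is finite by Step~2. Then $v'(t)\le W(x)t^2/2$ on $[0,x]$. We bound $e$ in three cases.
\begin{itemize}[label=$\triangleright$,itemsep=1pt]
\item Let $y<0$. Both $v_-=v\mathbf 1_{(-\infty,0]}$ and $v-v_-$ are convex and $C^1$. Hence $\Delta_yv(x)\ge\Delta_yv_-(x)=v_-(x+y)\ge v(y)+xv'(y)$, so $e\le0$.
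\item Let $0<y\le x$. Then $\Delta_yv(x)\ge0$ and $v(y)\le xv'(y)$, so $e\le2xv'(y)\le W(x)xy^2$.
\item Let $y>x$. Then $v(x+y)\ge v(y)+xv'(y)$, so $e\le v(x)+yv'(x)\le2yv'(x)\le W(x)x^2y$.
\end{itemize}
Substituting into \eqref{eq:local}, we find
\begin{equation}\label{eq:local2}
N(x)-N(0)\ge sx-xW(x)\omega(x),\qquad \omega(x)=Cx+\ell_0\int_{y>0}y(x\wedge y)\,\nu(\dd y).
\end{equation}
Both $W$ and $\omega$ are nondecreasing, and $\omega(0+)=0$.

Suppose $s\ge0$. Since $w(0)=0$, we have $N(0)\ge\gamma$. Then \eqref{eq:fixed} and \eqref{eq:local2} give $W(x)\le2\sigma^{-2}\omega(x)W(x)$. So $W(x)=0$ for small $x$, and \eqref{eq:local2} yields the first property. The substitution $x\mapsto-x$ changes $s$ into $-s$, which gives the second.

\step{Step 4. The set $\{w>0\}$ is an interval.}
Let $(\xl,\xu)$ be a connected component of the nonempty bounded open set $\{w>0\}$. Then $N(\xu)=\gamma$. The number $s$ attached to $\xu$ is positive, since otherwise $w$ would vanish just left of $\xu$. Hence $w=0$ and
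\begin{equation}\label{eq:slope}
N(x)\ge\gamma+s(x-\xu)
\end{equation}
on a right neighborhood of $\xu$.

Let $[\xu,x')$ be the maximal interval of this form on which $w=0$. On it $V$ is affine, with some slope $p\in[-c_U,c_D]$. So $c+bV'=c+pb$ and every $\Delta_yV$ are convex there, and so is $N$. Consequently \eqref{eq:slope} holds on all of $[\xu,x')$. If $x'$ were finite, we would have $N>\gamma$, and thus $w=0$, in a neighborhood of $x'$. This contradicts maximality.

Therefore $w=0$ and $N>\gamma$ on $(\xu,\infty)$, and by symmetry on $(-\infty,\xl)$. Together with \eqref{eq:fixed}, this proves that $(V,\gamma,\xl,\xu)$ solves \eqref{eq:FBP} and satisfies~(ii). Proposition~\ref{pr:ver} gives the saddle point.

\step{Step 5. Uniqueness of the solution.}
Let $\widetilde V$ be any solution of \eqref{eq:FBP}, with band $\widetilde I$, and write $I=[\xl,\xu]$. By Proposition~\ref{pr:ver}, both solutions have the same constant $\gamma$. Put $u=\widetilde V-V$ and $\vartheta=\vartheta_{\widetilde V}$. Then $\LL^\vartheta u\ge0$ on $I$. Moreover $u'\ge0$ on $(-\infty,\xl]$ and $u'\le0$ on $[\xu,\infty)$, so $u$ attains its global maximum at some $x_0\in I$.

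Suppose that $u$ is not constant on $I$. By symmetry we may assume that $u<u(x_0)$ on an interval $[\alpha,\beta]\subset I$ with $\alpha<\beta<x_0$. Take $\chi$ from Lemma~\ref{lm:exp} with $\beta'=x_0$. For small $\eta>0$ we have $u+\eta\chi\le u(x_0)$ on $(-\infty,\beta]$. On $[x_0,\infty)$, the function $u+\eta\chi$ is largest at $x_0$, where it exceeds $u(x_0)$. Its global maximum is thus attained in $(\beta,x_0]$. At that point $0\ge\LL^\vartheta(u+\eta\chi)\ge\eta$, which is impossible.

Hence $\widetilde V'=V'$ on $I$. The argument used only \eqref{eq:FBP}, so the same equality holds on $\widetilde I$. The zero of $V'$ belongs to both bands, so $I\cup\widetilde I$ is an interval. Both derivatives equal $-c_U$ to its left and $c_D$ to its right, and thus $\widetilde V'=V'$ on $\R$. Finally, (ii) forces $\widetilde I=I$.

\step{Step 6. Other bands are strictly worse.}
Consider a band $[x_1,x_2]\ne I$. By symmetry, assume $x_1\neq\xl$. We apply Lemma~\ref{lm:exp} with $\beta'=x_2$ and set $f=V+\eta\chi$.

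If $x_1>\xl$, take $\xl<\alpha<\beta=x_1$. Since $V'\ge V'(\alpha)>-c_U$ on $[\alpha,\infty)$, we have $f'\ge-c_U$ for small $\eta$. If $x_1<\xl$, take $\alpha=x_1<\beta<\xl\wedge x_2$. Then $f'=-c_U$ on $(-\infty,x_1]$, and $\cH V-\gamma$ has a positive minimum on $[\alpha,\beta]$.

In both cases $f'\le c_D$ on $[x_2,\infty)$, and $\cH V+\eta\LL^{\vartheta_V}\chi\ge\gamma+\eta$ on $[x_1,x_2]$ for small $\eta>0$. By Proposition~\ref{pr:ver}(ii), the band costs at least $\gamma+\eta$ under $\vartheta_V$.
\end{proof}

\subsection{The ambiguity thresholds}

In the model of Remark~\ref{rem:ADF}, let $Y$ have law $F$ and write $\Psi V(x)=\E[V(x+Y)]-V(x)$. The maximum in \eqref{eq:N} is attained by
\[
\kappa^*=\delta\operatorname{sign}V',\qquad \lambda^*=r(1+\varepsilon\operatorname{sign}\Psi V).
\]
\citet[Propositions~2 and~3]{ADF26} derive the threshold form of these distortions from strict convexity of $V$. Theorem~\ref{th:convex} supplies this property, together with the candidate that their Theorem~2 requires.

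\begin{corollary}\label{cor:ADF}
Consider the model of Remark~\ref{rem:ADF} under Assumptions~\ref{as:growth} and~\ref{as:convex}.
\begin{enumerate}
\item $V'$ has exactly one zero $x^\kappa$, and $x^\kappa\in(\xl,\xu)$.
\item If $Y\le0$ and $\P(Y<0)>0$, then $\Psi V$ has exactly one zero $x^\lambda$. It satisfies $x^\lambda>x^\kappa$, and $\Psi V$ changes sign there from positive to negative.
\item If in addition $b$ is constant, $c\in C^2(\R)$ and $x^\lambda<\xu$, then $H=V'$ solves the candidate system (4.6) of \citet{ADF26} and satisfies their Assumption~4, namely $H'(x^\kappa)>0$ and $H'(x^\lambda)>0$.
\end{enumerate}
\end{corollary}

The proof is in Appendix~\ref{app}. When $x^\lambda\ge\xu$, the worst-case intensity equals $r(1+\varepsilon)$ throughout the interior of the band.

\section{The optimal policy: The case of one-sided jumps}\label{sec:onesided}

Call a continuous function \emph{unimodal} if, for some $x^*\in[-\infty,\infty]$, it is nonincreasing to the left of $x^*$ and nondecreasing to the right.

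\begin{assumption}[Negative jumps and unimodality]\label{as:uni}
$\nu(0,\infty)=0$ and $\varphi_U$ is unimodal.
\end{assumption}

No shape condition is placed on $\varphi_D$. By symmetry, the results of this section have counterparts for positive jumps and unimodal $\varphi_D$.

\subsection{A shooting equation}

Let $q_0=\max_\theta\{-c_Um(\theta)-\rho(\theta)\}$ and $\varphi=\varphi_U+q_0$. For a locally Lipschitz $g$ that vanishes near $-\infty$, define
\begin{align*}
\JJ^\theta g(x)&=\int_{y<0}\int_y^0\big(g(x)-g(x+t)\big)\,\dd t\,\nu_\theta(\dd y),\\
Qg&=bg+\max_\theta\big\{m(\theta)(g-c_U)+\JJ^\theta g-\rho(\theta)\big\}-q_0 .
\end{align*}
Then $Q0=0$, and $Qg(x)$ depends only on the restriction of $g$ to $(-\infty,x]$. If $f\in\cC$ and $f'=g-c_U$, then
\begin{equation}\label{eq:HQ}
\cH f=\frac{\sigma^2}2g'+Qg+\varphi .
\end{equation}
With $\varphi_*(x)=\inf_{t\le x}\varphi(t)$ and a parameter $\gamma\in\R$, consider the Volterra equation
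\begin{equation}\label{eq:shoot}
\frac{\sigma^2}2g'+Qg=(\gamma\vee\varphi_*)-\varphi,\qquad g=0\text{ near }-\infty .
\end{equation}
For $\gamma>\inf\varphi$, the point $\xl_\gamma=\inf\{x:\varphi(x)<\gamma\}$ is finite. The right side of \eqref{eq:shoot} then equals $0$ up to $\xl_\gamma$ and $\gamma-\varphi$ afterwards.

\begin{lemma}\label{lm:volterra}
Let Assumptions~\ref{as:growth} and~\ref{as:uni} hold.
\begin{enumerate}
\item Equation \eqref{eq:shoot} has a unique solution $g_\gamma\in C^1(\R)$. It depends continuously on $\gamma$, locally uniformly in $x$, and it vanishes on $(-\infty,\xl_\gamma]$ when $\gamma>\inf\varphi$.
\item Let $g_1,g_2$ be locally Lipschitz, vanish near $-\infty$, and agree on $(-\infty,x_0]$. If they are $C^1$ on $(x_0,x_1]$ and satisfy $\frac{\sigma^2}2g_1'+Qg_1\le\frac{\sigma^2}2g_2'+Qg_2$ there, then $g_1\le g_2$ on $(x_0,x_1]$.
\end{enumerate}
\end{lemma}

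See Appendix~\ref{app} for the proof. Define
\[
\cS=\{\gamma>\inf\varphi:\ g_\gamma(x)=K\text{ for some }x\},\qquad \xu_\gamma=\min\{x:g_\gamma(x)=K\}\quad(\gamma\in\cS).
\]

\subsection{Optimality of the tangent solution}

We select the parameter at which $g_\gamma$ first touches $K$. Selecting barriers by a tangency follows \citet{BY15}, who work with scale functions. For shooting under ambiguity in diffusion models, see \citet{CHS21}.

\begin{theorem}[Optimal band without convexity]\label{th:onesided}
Let Assumptions~\ref{as:growth} and~\ref{as:uni} hold.
\begin{enumerate}
\item $\cS=[\gamma_*,\infty)$ for some $\gamma_*>\inf\varphi$.
\item For every $\gamma\in\cS$, the band $[\xl_\gamma,\xu_\gamma]$ has worst-case cost exactly $\gamma$.
\item The band $[\xl_{\gamma_*},\xu_{\gamma_*}]$ and a suitable feedback form a saddle point with value $\gamma_*$. Smooth fit holds: $g_{\gamma_*}'$ vanishes at both barriers.
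\end{enumerate}
\end{theorem}

\begin{proof}
There are three steps.

\step{Step 1. The positive part of $g_\gamma$.}
Fix $\gamma>\inf\varphi$ and write $g=g_\gamma$. We show that
\begin{equation}\label{eq:super}
\frac{\sigma^2}2(g^+)'+Qg^++\varphi\ge\gamma\qquad\text{except at one point at most.}
\end{equation}
By unimodality, $\{\varphi<\gamma\}=(\xl_\gamma,a)$ for some $a\le\infty$, and $\varphi$ is nondecreasing on $[a,\infty)$. Comparison with the zero function gives $g\ge0$ on $(-\infty,a)$. At a zero $x\in(\xl_\gamma,a)$ of $g$ we would have $g'(x)=0$ and $\JJ^\theta g(x)\le0$, hence $Qg(x)\le0$. This contradicts \eqref{eq:shoot}. The first zero $z\le\infty$ of $g$ after $\xl_\gamma$ therefore satisfies $z\ge a$.

Inequality \eqref{eq:super} holds on $(-\infty,\xl_\gamma]$ because $\varphi\ge\gamma$ there, and it is an equality on $(\xl_\gamma,z)$. Suppose $z<\infty$, and put $\hat g=g\mathbf 1_{(-\infty,z]}\ge0$. Since $g'(z)\le0$, we have $(\varphi+Q\hat g)(z)\ge\gamma$. For $x\ge z$,
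\[
\JJ^\theta\hat g(x)=-\int_{y<0}\int_{x+y}^\infty\hat g(t)\,\dd t\,\nu_\theta(\dd y)
\]
is nondecreasing in $x$, and so is $\varphi$. Hence $\varphi+Q\hat g\ge\gamma$ on $[z,\infty)$. Lemma~\ref{lm:volterra}(ii) now gives $g\le\hat g=0$ on $[z,\infty)$. Thus $g^+=\hat g$, and \eqref{eq:super} follows.

\step{Step 2. Lower and upper bounds.}
Suppose that $\gamma>\inf\varphi$ and $g_\gamma\le K$ on $\R$. Take $f'=g_\gamma^+-c_U$. By \eqref{eq:HQ}, \eqref{eq:super} and Proposition~\ref{pr:ver}(i),
\begin{equation}\label{eq:lower}
J_x(U,D,\vartheta_f)\ge\gamma\qquad\text{for all }(U,D)\in\cA .
\end{equation}

Next let $\gamma\in\cS$. Take $f'=g_\gamma-c_U$ on $(-\infty,\xu_\gamma]$ and $f'=c_D$ afterwards. Because the jumps are negative, $\cH f=\gamma$ on $(\xl_\gamma,\xu_\gamma)$. Parts (ii) and (iii) of Proposition~\ref{pr:ver} then prove assertion~(ii). At the first hitting point $\xu_\gamma$ we also have $g_\gamma'\ge0$ and $\JJ^\theta g_\gamma\ge0$. So \eqref{eq:shoot} implies
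\begin{equation}\label{eq:hit}
\varphi_D(\xu_\gamma)\le\gamma+C_1 .
\end{equation}

\step{Step 3. The critical parameter.}
The band $[0,1]$ has finite worst-case cost. This follows from Proposition~\ref{pr:ver}(iii), applied to any $C^2$ function with the required slopes. By \eqref{eq:lower}, all sufficiently large $\gamma$ therefore belong to $\cS$.

Let $\gamma_*=\inf\cS$ and take $\gamma_n\in\cS$ decreasing to $\gamma_*$. We have $\xl_{\gamma_1}\le\xl_{\gamma_n}<\xu_{\gamma_n}$, and $\xu_{\gamma_n}$ is bounded above by \eqref{eq:hit} and Assumption~\ref{as:growth}. Since $\gamma_n=\varphi(\xl_{\gamma_n})$, the limit $\gamma_*$ is finite. By continuous dependence, $g_{\gamma_*}=K$ at any limit point of $(\xu_{\gamma_n})$.

If $\gamma_*$ were equal to $\inf\varphi$, the right side of \eqref{eq:shoot} would be nonpositive, and comparison would give $g_{\gamma_*}\le0$. Hence $\gamma_*>\inf\varphi$ and $\gamma_*\in\cS$. For $\inf\varphi<\gamma<\gamma_*$ we have $g_\gamma<K$, so $g_{\gamma_*}\le K$ on $\R$.

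Both parts of Step~2 thus apply to $\gamma_*$, which gives the saddle point. The function $g_{\gamma_*}$ is $C^1$, vanishes to the left of the lower barrier, and is maximal at the upper barrier. This gives smooth fit. Finally, any $\gamma>\gamma_*$ outside $\cS$ would satisfy \eqref{eq:lower}, contradicting $\gR\equiv\gamma_*$.
\end{proof}

\begin{remark}[Bisection]
By \eqref{eq:hit}, membership of $\gamma$ in $\cS$ is decided by solving \eqref{eq:shoot} on a bounded interval known in advance. Bisection therefore converges to $\gamma_*$ from any bracket, and every upper iterate comes with a band whose worst-case cost equals that iterate. The ambiguity thresholds need not be located or ordered beforehand.
\end{remark}

\begin{remark}
The lower bound \eqref{eq:lower} follows the shooting solution beyond the upper barrier instead of continuing it linearly. This avoids the inequality that \eqref{eq:FBP} imposes above the band, and we do not claim that \eqref{eq:FBP} is solvable here. For one-sided ergodic control of diffusions, \citet{Saa26} likewise finds that no condition above the barrier is needed.
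\end{remark}

\section{Failure of band policies}\label{sec:limits}

In this section the drift is constant. We first fix the dynamics and vary the cost, and then do the reverse.

\subsection{The role of one-sided jumps}

\begin{theorem}\label{th:jumps}
Let $b$ be constant and $\nu\neq0$, with $\sigma$, $c_U$, $c_D$ and the ambiguity set arbitrary. There is a continuous coercive cost for which $\gR(x)<\gB(x)$ for all $x$. If $\nu$ charges both half-lines, this cost can be chosen strictly decreasing on $(-\infty,0]$ and strictly increasing on $[0,\infty)$.
\end{theorem}

\begin{proof}
By symmetry, assume $\nu(-\infty,0)>0$. Let $(V,\gamma,\xl,\xu)$ be given by Theorem~\ref{th:convex} for the cost $x^2$. We change this cost below $\xl$ so that waiting becomes profitable on a small interval.

\step{Step 1. The cost.}
Put $v(x)=V(x)-V(\xl)+c_U(x-\xl)$. This function is convex, vanishes up to $\xl$, and has positive derivative afterwards. For $x\le\xl$ we have $\cH V(x)=x^2+G(x)$, where
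\[
G(x)=\max_\theta\Big\{-c_U(b+m(\theta))-\rho(\theta)+\int v(x+y)\,\nu_\theta(\dd y)\Big\}
\]
is bounded and nondecreasing. Theorem~\ref{th:convex}(ii) gives $x^2>\xl^2$ for all $x<\xl$, so $\xl\le0$.

Choose $0<h<\xu-\xl$ with $\nu(-\infty,-4h)>0$. If there are positive jumps, also require $\nu(4h,\infty)>0$, and define $s>0$ by
\[
2s=\ell_0^{-1}\,\nu(4h,\infty)\,v'(\xl+h).
\]
In that case all difference quotients of $G$ on $[\xl-3h,\xl]$ are at least $2s$. If there are no positive jumps, let $s=1$.

Let $z=\xl-2h$. For $\eta\in(0,h/2)$, to be fixed below, define
\[
R(x)=s\min\{|x-z|-\eta,\ \xl-x\},\qquad c(x)=\gamma-G(x)+R(x)\qquad(x\le\xl),
\]
and keep $c(x)=x^2$ for $x\ge\xl$. As $R(\xl)=0$, the new cost is continuous, and it is coercive. The function $R$ is $s$-Lipschitz and strictly decreasing on $(-\infty,z]$. So when there are positive jumps, $c$ is strictly decreasing on $(-\infty,0]$.

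From now on $\cH$ refers to the new cost. Then $\cH V-\gamma$ equals $R$ below $\xl$, vanishes on $[\xl,\xu]$, and is positive above $\xu$.

\step{Step 2. Every band costs at least $\gamma$.}
For bands with $x_1>z+h$, apply Proposition~\ref{pr:ver}(ii) to $V$ and $\vartheta_V$.

For the other bands, the mirror image of Lemma~\ref{lm:exp} gives $\chi\ge0$ with
\[
\chi=0\text{ on }[z+\tfrac32h,\infty),\qquad\chi'>0\text{ on }(-\infty,z+h],\qquad\LL^\theta\chi\ge1\text{ on }[z-h,z+h].
\]
We have $\LL^\theta\chi\ge0$ wherever $\chi=0$. Since $b$ is constant, $\LL^\theta\chi\ge-C$ everywhere. Fix $\eta$ so small that $C\eta\le h/2$ and $s\eta\|\chi'\|_\infty\le K$.

Now $R\ge-s\eta$ on $[z-h,z+h]$, and $R\ge sh/2$ on the rest of $(-\infty,z+\frac32h]$. It follows that $\cH V+s\eta\LL^{\vartheta_V}\chi\ge\gamma$ on $\R$. The function $f=V+s\eta\chi$ satisfies $f'\le c_D$ on $\R$ and $f'\ge-c_U$ on $(-\infty,z+h]$. Proposition~\ref{pr:ver}(ii) therefore covers all bands with $x_1\le z+h$. Hence $\gB\ge\gamma$.

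\step{Step 3. A better policy.}
Let $I=(z-\eta/2,z+\eta/2)$, and consider the following rule.
\begin{itemize}[label=$\triangleright$,itemsep=0pt]
\item If the state is in $(-\infty,z-\eta/2]$, push it to $z$.
\item If it is in $I$, do nothing.
\item If it is in $[z+\eta/2,\infty)$, apply reflection in $[\xl,\xu]$.
\end{itemize}
Leaving the third regime requires a jump of size at least $h$. After a push to $z$, the uncontrolled increments must reach size $\eta/2$ before the next intervention. So the switching times do not accumulate, and the rule defines a control. It is admissible because the state stays in $I\cup[\xl,\xu]$.

Upward pushes take place where $V'=-c_U$ and downward pushes where $V'=c_D$. Hence $P^V=-c_UU-c_DD$. Let $T_t$ be the time spent in $I$ up to $t$. Since $R\le-s\eta/2$ on $I$, \eqref{eq:ito} gives, for every $\theta\in\Lambda$,
\begin{equation}\label{eq:gain}
J_x(U,D,\theta)\le\gamma-\frac{s\eta}2\,\liminf_{t\to\infty}\frac{\E^\theta_xT_t}t .
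\end{equation}

Let $T'_t$ be the time spent in $[\xl,\xl+h)$, and let $n_t$ be the number of pushes to $z$. We use three estimates, with constants independent of $\theta$ and $t$.

First, take $\chi_1$ from Lemma~\ref{lm:exp} for the points $\xl<\xl+h<\xu$. Then $P^{\chi_1}\ge0$, so \eqref{eq:ito} gives
\[
t\le C+C\,\E^\theta_x[T_t+T'_t].
\]
Second, a jump below $-4h$ from $[\xl,\xl+h)$ triggers a push to $z$. By the compensation formula,
\[
\ell_0^{-1}\,\nu(-\infty,-4h)\,\E^\theta_xT'_t\le\E^\theta_xn_t .
\]
Third, take $\zeta\in C^2$ supported in $I$, with $0\le\zeta\le1=\zeta(z)$. Then $P^\zeta_t=n_t$ and $\LL^\theta\zeta\ge-C\mathbf 1_I$, so
\[
\E^\theta_xn_t\le1+C\,\E^\theta_xT_t .
\]
Together these bound the lower limit in \eqref{eq:gain} away from zero, uniformly in $\theta$. Therefore $\gR<\gamma\le\gB$.
\end{proof}

\subsection{The role of convexity}

\begin{theorem}\label{th:cost}
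Let $c$ be continuous and not convex, with $c(x)/|x|\to\infty$ as $|x|\to\infty$, and let $c_U,c_D>0$. There are a constant drift, a volatility $\sigma>0$ and a two-point jump measure for which, without ambiguity, $\gR(x)<\gB(x)$ for all $x$.
\end{theorem}

\begin{proof}
Adding a constant, we may assume $c\ge0$. We take $\kappa=\rho=0$, $\ell=1$, and
\[
\nu=r_+\delta_L+r_-\delta_{-L},\qquad b=L(r_+-r_-),\qquad r=r_++r_-,\qquad\sigma\le1 .
\]
Between jumps the uncontrolled state moves as $\sigma B$. On a jump-free interval, a state reflected in a band oscillates no more than $\sigma B$ does. Indeed, after the last visit to the starting level of an upward move, $U$ does not act, and downward moves are symmetric.

\step{Step 1. The intensities.}
The convex envelope of $c$ is superlinear and lies strictly below $c$ somewhere. Let $(z,u')$ be a component of the set where it does. The envelope is affine on this component, which is therefore bounded. By symmetry, assume that its slope is $-s\le0$. Then $c(x)+sx$ is minimal at both $z$ and $u'$, and is strictly larger at any fixed $u\in(z,u')$. Put
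\[
f_1(x)=c(x)+Kr_+x,\qquad f_2(x)=c(x)-Kr_-x .
\]
Choose $r_+>s/K$ so close to $s/K$ that $f_1(u')<f_1(u)$. All minimizers of $f_1$ are at most $z$. Choose $r_-$ so large that all minimizers of $f_2$ exceed $u'$. Define
\[
J^0(x_1,x_2)=\frac{r_-f_1(x_1)+r_+f_2(x_2)}r+L(c_Dr_++c_Ur_-),\qquad J^*=\min_{\R^2}J^0 .
\]
There is $\eta\in(0,1/4)$ such that $J^0\ge J^*+4\eta$ whenever $x_1\ge u$ or $x_2\le u'$.

\step{Step 2. The jump size.}
Let $L\ge8$, and consider a band not contained in $[-L/2,L/2]$, say with $x_2>L/2$. On $[n,n+1]$, consider the event that $B$ oscillates by at most $1$ and that the jumps behave as follows. If $|X_n|\ge L/4$, there is no jump. If $|X_n|<L/4$, there is exactly one jump, which is upward and occurs before $n+1/2$.

On this event $|X|\ge L/8$ throughout $[n+1/2,n+1]$. Its conditional probability has a positive lower bound that depends only on $r_\pm$. So the band costs at least $p\min_{|x|\ge L/8}c(x)$, with $p>0$ independent of $L$ and $\sigma$. The case $x_1<-L/2$ is analogous.

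Since $J^*$ grows linearly in $L$, we can fix $L$ such that all these bands cost more than $J^*+1$. We also require that $[-L/2,L/2]$ contain the minimizers of $f_1$ and $f_2$.

\step{Step 3. Nearly optimal bands contain $u$ and $u'$.}
For a band $[x_1,x_2]\subset[-L/2,L/2]$, each jump leaves the state at the barrier determined by its sign. The jumps thus divide time into cycles. Let $\tau$ be the first jump time, and let $\Phi(x)$ be the expected cost from $x\in[x_1,x_2]$ up to and including the intervention at $\tau$. Cycles start at $x_1$ and $x_2$ at rates $r_-$ and $r_+$. By the compensation formula, the long-run cost is $r_-\Phi(x_1)+r_+\Phi(x_2)$, whatever the initial state.

The oscillation bound shows that, as $\sigma\downarrow0$, uniformly in $x$ and in the band,
\begin{equation}\label{eq:Phi}
\Phi(x)=\frac{c(x)+r_+c_D(x+L-x_2)+r_-c_U(x_1-x+L)}r+\E_x[c_UU_{\tau-}+c_DD_{\tau-}]+o(1).
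\end{equation}
The expectation in \eqref{eq:Phi} is nonnegative. It\^o's formula for the squared distance to the midpoint of the band gives
\[
\E_x[U_{\tau-}+D_{\tau-}]\le\frac{\sigma^2}{r(x_2-x_1)}+\E_x|X_{\tau-}-x| .
\]
So the expectation tends to zero uniformly over bands of width at least $u'-u$.

It follows that the cost of a band in $[-L/2,L/2]$ is at least $J^0(x_1,x_2)-o(1)$, and that $\gB\le J^*+o(1)$. For small $\sigma$, every band with cost at most $\gB+\eta$ therefore lies in $[-L/2,L/2]$ and satisfies $x_1<u<u'<x_2$.

\step{Step 4. A uniform improvement.}
For these bands, \eqref{eq:Phi} yields, uniformly,
\[
c_U(u'-u)+\Phi(u')-\Phi(u)=\frac{f_1(u')-f_1(u)}r+o(1).
\]
Fix $\sigma>0$ so small that Step~3 applies and this quantity is at most some $-\eta'<0$.

Modify the band policy by pushing the state to $u'$ at its first visit to $u$ in each cycle. This control is admissible, and the starting points of the cycles do not change. By the strong Markov property, the mean cost of a cycle falls by at least $\eta'$ times the probability of a visit. For a cycle that starts at $x_1$, this probability is at least $p'=\P(\sup_{t<\tau}\sigma B_t>L)>0$. Applying the modification along a minimizing sequence of bands gives $\gR\le\gB-r_-p'\eta'$.
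\end{proof}

Combining Theorems~\ref{th:convex}--\ref{th:cost} gives two characterizations.

\begin{corollary}\label{cor:iff}
Consider the models of Section~\ref{sec:model} with constant drift, and fix $c_U,c_D>0$.
\begin{enumerate}
\item In a given model, an optimal band exists for every continuous, coercive, unimodal cost if and only if $\nu$ is carried by $(-\infty,0)$ or by $(0,\infty)$.
\item For a given continuous cost with $c(x)/|x|\to\infty$ as $|x|\to\infty$, an optimal band exists in every model if and only if $c$ is convex.
\end{enumerate}
\end{corollary}

\section{Concluding remarks}

Under the growth condition of Assumption~\ref{as:growth}, a band is robustly optimal in two situations. Either $c-c_Ub$ and $c+c_Db$ are both convex, or the jumps have one sign and the corresponding one of these functions is unimodal. Neither hypothesis involves the ambiguity set. Ambiguity can therefore move the barriers, but in these cases it does not change the form of the policy. With shocks in both directions and a nonconvex cost, it can pay to leave the state alone in two separate regions.

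All our proofs use the Brownian component, and we have not treated $\sigma=0$. Section~\ref{sec:limits} exhibits policies that beat every band, but it does not identify an optimal one. Both questions are left open.

\appendix
\section{Proofs of auxiliary results}\label{app}

\subsection{Proof of Proposition~\ref{pr:ver}}

It\^o's formula holds for any semimartingale and any function with a locally absolutely continuous derivative \citep[Chapter~IV, Theorem~71]{Pro05}. Since $\dd[X]^c_t=\sigma^2\dd t$, the occupation formula shows that $X$ spends zero time in Lebesgue-null sets. So the version of $f''$ is irrelevant, and almost-everywhere inequalities suffice.

Split each jump of $f(X)$ at $\widehat X_s$ and compensate the part due to the noise. This identifies \eqref{eq:ito} with
\[
\sigma\int_0^tf'(X_s)\,\dd B^\theta_s+\int_0^t\!\!\int\big(f(X_{s-}+y)-f(X_{s-})\big)\,\widetilde\Pi^\theta(\dd s,\dd y),
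\]
where $B^\theta$ and $\widetilde\Pi^\theta$ are the Brownian motion and the compensated jump measure under $\P^\theta$. This is a martingale because $f'$ is bounded, $\nu_\theta\le\ell_0\nu$, and $\int(|y|\wedge y^2)\,\nu(\dd y)<\infty$.

Call this martingale $\mathcal M$. The cost accumulated up to time $t$ equals
\[
\int_0^t\big((\LL^{\theta_s}f+c)(X_s)-\rho(\theta_s)\big)\dd s+\big(c_UU_t+c_DD_t+P^f_t\big)+\mathcal M_t+f(x)-f(X_t).
\]
In case (i), the second term is nonnegative for every control. A band policy pushes upward only within $(-\infty,x_1]$ and downward only within $[x_2,\infty)$. So this term is nonnegative in case (ii) and zero in case (iii). In all three cases $\E|f(X_t)|/t\to0$, by admissibility or by boundedness of the state. Taking expectations and dividing by $t$ proves the assertions. \qed

\subsection{Proof of Lemma~\ref{lm:exp}}

Let $d=(\beta-\alpha)/2$. Let $\chi(x)$ be $e^{k(\beta'-x)}$ times a smooth nonnegative cutoff that equals $0$ on $(-\infty,\alpha]$ and $1$ on $[\beta-d,\infty)$.

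Fix $x\in[\beta,\beta']$. For $|y|\le d$, convexity gives $\Delta_y\chi(x)\ge0$. For $|y|>d$, nonnegativity gives $\Delta_y\chi(x)\ge-(1+k|y|)\chi(x)$. Hence
\[
\LL^\theta\chi(x)\ge\big(\sigma^2k^2/2-C(1+k)\big)\chi(x),
\]
with $C$ independent of $k$, $x$ and $\theta$. Since $\chi(x)\ge1$, any sufficiently large $k$ works. \qed

\subsection{Proof of Corollary~\ref{cor:ADF}}

Part (i) follows from Theorem~\ref{th:convex}(ii).

For (ii), $(\Psi V)'(x)=\E[V'(x+Y)-V'(x)]\le0$. Moreover $\Psi V>0$ on $(-\infty,x^\kappa]$, and $\Psi V(x)\to c_D\E Y<0$ as $x\to\infty$. If $(\Psi V)'(x)=0$ at some $x>x^\kappa$, then $V'$ is constant on $[x+Y,x]$ almost surely, so $\Psi V(x)=V'(x)\E Y<0$. The derivative is thus negative at every zero of $\Psi V$, and the zero is unique.

For (iii), the points $x^\kappa$ and $x^\lambda$ divide the band into three intervals. On each of them $\kappa^*$ and $\lambda^*$ are constant and
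\[
\frac{\sigma^2}2H'+(b+\sigma\kappa^*-r\E Y)H+\lambda^*\Psi V+c=\gamma .
\]
Since $H\in C^1(\R)$ and $\Psi V,c\in C^2(\R)$, this equation gives first $H\in C^2$ and then $H\in C^3$ on each interval. Differentiating once gives the equation of the candidate system. Its remaining conditions are $H=-c_U$ below $\xl$, $H=c_D$ above $\xu$, $H(x^\kappa)=0$ and $\Psi V(x^\lambda)=0$, all of which hold. Positivity of $H'$ at both thresholds is Theorem~\ref{th:convex}(ii). \qed

\subsection{Proof of Lemma~\ref{lm:volterra}}

(i) Let $F_\gamma$ be the right side of \eqref{eq:shoot}. Take $x_-<x_+$ with $F_\gamma=0$ on $(-\infty,x_-]$. For $w\in C[x_-,x_+]$, put $g=0$ below $x_-$ and $g(x)=\int_{x_-}^xw$ on $[x_-,x_+]$. Use the norm $\|w\|_k=\sup e^{-kx}|w(x)|$. For $t\le0$,
\[
|g(x)|\le\|w\|_k\,e^{kx}/k,\qquad |g(x)-g(x+t)|\le\|w\|_k\,e^{kx}\,(|t|\wedge k^{-1}).
\]
Applying these bounds to differences, we see that the map $w\mapsto2\sigma^{-2}(F_\gamma-Qg)$ has Lipschitz constant at most
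\[
2\sigma^{-2}\Big(\frac Ck+\ell_0\int|y|\,(|y|\wedge k^{-1})\,\nu(\dd y)\Big).
\]
This is less than $1$ for large $k$. The unique fixed point has $w(x_-)=0$, so $g$ is $C^1$ across $x_-$. By uniqueness, the solutions for different $x_\pm$ agree, and they define $g_\gamma$ on $\R$. When $\gamma>\inf\varphi$ we may take $x_-=\xl_\gamma$. Finally, one $x_-$ serves for all $\gamma$ in a bounded set, and $|F_\gamma-F_{\gamma'}|\le|\gamma-\gamma'|$. This gives continuity in $\gamma$.

(ii) Suppose that $d=g_1-g_2$ is positive somewhere in $(x_0,x_1]$. Take $k$ with $\sigma^2k/2>|b(x)+m(\theta)|$ on $[x_0,x_1]\times\Theta$, and let $\xi$ maximize $e^{-kx}d(x)$ over $(-\infty,x_1]$. Then $\xi>x_0$, $d(\xi)>0$ and $d'(\xi)\ge kd(\xi)$. Also $d\le d(\xi)$ to the left of $\xi$, so $\JJ^\theta d(\xi)\ge0$. The assumed inequality gives
\[
0\ge\frac{\sigma^2}2d'(\xi)+\min_\theta\big\{(b(\xi)+m(\theta))d(\xi)+\JJ^\theta d(\xi)\big\}>0,
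\]
a contradiction. \qed

\end{document}
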